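\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\newcommand{\pf}{{\noindent\em Proof. }}
\newcommand{\pfend}{\hfill $\Box$\par\medskip\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}\,}

\title{\LARGE \bf
The Smoothed Relaxation Time of Hegselmann-Krause Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We bound the relaxation time of {\em Hegselmann-Krause (HK) systems} with closed-minded agents after a one-time random perturbation of size $\sigma$. If the confidence radius of each pair of agents is perturbed independently, then, in any fixed dimension and on any social network, the communication network freezes in expected time polynomial in $1/\sigma$ and the number $n$ of agents. If all radii equal 1 and only the closed-minded agents are perturbed, the expected time is $n^{O(dn)}$ in dimension $d$ and $n^{O(1)}$ on the line, up to a factor polylogarithmic in $1/\sigma$ and the diameter. In dimension four, we construct a ball of initial conditions, of exponentially small radius, on which the relaxation time is $2^{\Omega(n)}$.
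\end{abstract}


\section{Introduction}\label{sec:intro}

In the Hegselmann-Krause model of opinion dynamics~\cite{HK}, each of $n$ points in $\R^d$ repeatedly jumps to the average of the points within unit distance of it. An agent that never moves, but still attracts the others, is called {\em closed-minded}. Chazelle and Wang~\cite{CW} proved that {\em HK} systems with closed-minded agents converge, and that their communication network freezes almost surely if the closed-minded agents are slightly perturbed. Their proof does not say how long this takes, and they singled out an effective bound on the relaxation time as the main open problem. This paper gives such bounds for perturbed systems. Under the perturbation of~\cite{CW}, the bound is exponential in $n$, and nearly optimal when the noise is exponentially small and $d\geq 4$ is fixed. Under a perturbation of the confidence radii, it is polynomial in every fixed dimension. In both cases the noise is applied once, and the dynamics remains synchronous and deterministic.

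Without closed-minded agents, the system stops in polynomial time~\cite{BBCN}; in fact, $O(n^4)$ steps suffice in any dimension~\cite{Martinsson}. When each agent has its own radius, it need not converge at all~\cite{ET}. For systems confined to a social network, with no closed-minded agents, there are polynomial bounds on the number of steps in which two neighbors are far apart~\cite{BS} and, on the line, on the number of broken links~\cite{PFT}. These do not bound the relaxation time, which both papers show can be arbitrarily large. The same happens in our setting: with closed-minded agents at $1$ and $2-a$, a mobile agent starting at $0$ discovers the second one only after $\log_2(1/a)$ steps. Any bound must therefore depend on more than $n$. We adopt the viewpoint of smoothed analysis~\cite{ST}, which has been applied to other descent processes such as $k$-means~\cite{AMR} and local max-cut~\cite{ABPW,ER}. We know of no earlier published bound, smoothed or not, on the relaxation time of general {\em HK} systems with closed-minded agents.

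\subsection{Perturbing the radii}

We work with the symmetric heterogeneous systems of~\cite{CW}, shown there to be conjugate to anchored {\em HK} systems, and we allow closed-minded agents. There are $n\geq 2$ agents, located at $x_1(t),\ldots,x_n(t)\in\R^d$. A fixed undirected {\em social network} declares some pairs {\em admissible}, and each admissible pair has a radius $r_{ij}=r_{ji}\in[0,1]$. Pairs of closed-minded agents play no role and are never admissible. The {\em communication network} $G_t$ consists of the admissible pairs with $\|x_i(t)-x_j(t)\|\leq r_{ij}$. Let $N_i(t)$ consist of $i$ and its neighbors in $G_t$. Closed-minded agents stay in place, and every other agent, called {\em mobile}, obeys
\begin{equation}\label{dyn}
x_i(t+1)=\frac{1}{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t).
\end{equation}
The system is {\em standard} if every pair containing a mobile agent is admissible and has radius 1.

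A {\em switch} is a time $t$ with $G_{t+1}\neq G_t$. The {\em freezing time} $\tau\leq\infty$ is the first time from which there is no switch. For $0<\eps\leq 1$, the {\em relaxation time} $T(\eps)$ is the first time $t\geq\tau$ from which every agent stays within $\eps$ of its limit. We shall see that
\begin{equation}\label{Teps}
\tau\leq T(\eps)\leq \tau+O\bigl(n^4\log (n/\eps)\bigr),
\end{equation}
so the problem is to bound $\tau$. Throughout, $0<\sigma\leq 1/2$. The constants implied in the three theorems below are absolute.

\medskip
\begin{theorem}\label{thm:radii}
Fix any initial positions in $\R^d$, any set of closed-minded agents, and any social network. If the squared radii $r_{ij}^2$ are independent random variables in $[0,1]$ with densities at most $1/\sigma$, then
$$\E\tau\leq n^{O(d)}\,\sigma^{-9}.$$
\end{theorem}
\medskip

The hypothesis holds, for example, if each radius of a standard system is redrawn uniformly from $[1-\sigma,1]$. We have not tried to optimize the exponents.

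The kinetic energy bound of~\cite{CW} limits the number of large moves. The difficulty is that many edges can change at once while nobody moves much, because the pulls gained and lost cancel at every mobile agent. In the language of rigidity theory~\cite{Connelly}, these edges carry an approximate {\em equilibrium stress}. We show that a stress on $m$ edges imposes $\Omega(m/d)$ independent constraints on their lengths, whatever the rank of its stress matrix. Since the length of a switching edge is close to its radius, this is enough to pay for a union bound over all stresses.

\subsection{Perturbing the closed-minded agents}

Our second result concerns the model and the kind of perturbation considered in~\cite{CW}.

\medskip
\begin{theorem}\label{thm:positions}
Take a standard system in $\R^d$ of diameter at most $D$, where $D\geq 1$, and displace each closed-minded agent independently and uniformly within a ball of radius $\sigma$. Then
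$$\E\tau\leq n^{O(dn)}\log^3(D/\sigma).$$
If $d=1$, then $\E\tau\leq n^{O(1)}\log^3(D/\sigma)$.
\end{theorem}
\medskip

One might hope for a bound polynomial in both $n$ and $\log(1/\sigma)$. For $d\geq4$, no such bound exists under either perturbation.

\medskip
\begin{theorem}\label{thm:lower}
There are constants $c,C,\eps_0>0$ such that, for all large $n$, some standard $n$-agent system in $\R^4$ of diameter $O(n)$ has the following property. Even if every initial position is displaced and every radius is lowered by arbitrary amounts of at most $2^{-Cn}$, there are at least $2^{cn}$ switches, and some agent makes a move of length at least $\eps_0$ after time $2^{cn}$.
\end{theorem}
\medskip

For fixed $d\geq 4$, diameter $O(n)$ and $\sigma=2^{-Cn}$, the largest expected freezing time in Theorem~\ref{thm:positions} thus lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. We leave open whether perturbing the positions alone gives a bound polynomial in $n$ and $1/\sigma$ when $d\geq 2$. Our method does not, because unit-length stresses can live on mobile agents alone: give weight $1$ to the sides of a regular hexagon and $-1$ to its six spokes.


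\section{The Energy of a Recurring Network}\label{sec:energy}

We show in this section that the system slows down geometrically each time it reuses a network, whatever happens in between. Write $x(t)\in\R^{dn}$ for the configuration and $\Delta(t)=x(t+1)-x(t)$; all norms are Euclidean. For a graph $G$ made of admissible pairs, let
$$Q_G(x)=\sum_{ij\in G}\|x_i-x_j\|^2+\sum_{ij\notin G}r_{ij}^2,$$
where both sums run over unordered admissible pairs. Let $q_G$ be the minimum of $Q_G$ over all placements of the mobile agents. The {\em energy}
$$E(t)=Q_{G_t}(x(t))=\min_G Q_G(x(t))\in[0,n^2/2]$$
is the usual Lyapunov function~\cite{RMF}. Our first lemma adapts the estimates of~\cite{RMF,Martinsson} to closed-minded agents.

\begin{lemma}\label{lem:step}
Let $x+\Delta$ be obtained from $x$ by one averaging step along an arbitrary graph $G$, and let $z$ minimize $Q_G$. Then
\begin{align}
Q_G(x)-Q_G(x+\Delta)&\geq 2\|\Delta\|^2,\label{drop}\\
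Q_G(x)-q_G=\sum_{ij\in G}\|(x_i-x_j)-(z_i-z_j)\|^2&\leq n^4\|\Delta\|^2.\label{gap}
\end{align}
\end{lemma}

\pf
A mobile agent has $\sum_{j\in N_i}(x_j-x_i)=|N_i|\Delta_i$ and a closed-minded one has $\Delta_i=0$. The left side of~(\ref{drop}) therefore equals
$$2\sum_i|N_i|\,\|\Delta_i\|^2-\sum_{ij\in G}\|\Delta_i-\Delta_j\|^2
=2\|\Delta\|^2+\sum_{ij\in G}\|\Delta_i+\Delta_j\|^2.$$
Next, put $u=x-z$ and $P=\sum_{ij\in G}\|u_i-u_j\|^2$. Since $\sum_{j\in N_i}(z_j-z_i)=0$ for mobile $i$ and $u_i=0$ for closed-minded $i$, we have
$$Q_G(x)-q_G=P=-\sum_i|N_i|\,\langle u_i,\Delta_i\rangle\leq n\|u\|\,\|\Delta\|.$$
On a connected component with no closed-minded agent we may translate $z$ without changing $P$, so we can assume that $u$ vanishes somewhere in each component. Cauchy-Schwarz along a path gives $\|u_i\|^2\leq nP$. Hence $\|u\|\leq n\sqrt P$, and~(\ref{gap}) follows.
\pfend

\begin{lemma}\label{lem:reuse}
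Every orbit has the following properties.
\begin{itemize}
\item[{\rm (a)}] $\sum_t\|\Delta(t)\|^2\leq n^2/4$.
\item[{\rm (b)}] If $t\leq t'$, $G_t=G_{t'}$, and this network occurs $s$ times in $[t,t')$, then
$$\|\Delta(t')\|\leq \min\bigl\{n,\;n^2\|\Delta(t)\|\bigr\}\,e^{-s/n^4}.$$
\item[{\rm (c)}] Averaging forever along $G_t$, starting from $x(t)$, leads to a minimizer of $Q_{G_t}$. After $s$ steps, the distance to this limit is at most $2n^5e^{-s/n^4}$.
\end{itemize}
\end{lemma}

\pf
By~(\ref{drop}), $E(t+1)\leq Q_{G_t}(x(t+1))\leq E(t)-2\|\Delta(t)\|^2$. This gives (a), which is the kinetic energy bound of~\cite{CW}. Let $G=G_t$. The quantity $E-q_G$ never increases, and by~(\ref{gap}) each use of $G$ multiplies it by at most $1-2/n^4$. It is at most $\min\{n^2,n^4\|\Delta(t)\|^2\}$ at time $t$ and, by~(\ref{drop}), at least $2\|\Delta(t')\|^2$ at time $t'$. This proves (b). For (c), the same argument applied to $Q_G-q_G$ bounds step $k$ by $ne^{-k/n^4}$, and we sum over $k\geq s$.
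\pfend

Part (c) implies~(\ref{Teps}).


\section{From Few Networks to Fast Relaxation}\label{sec:time}

We now reduce both upper bounds to counting the distinct networks along the orbit, and deduce Theorem~\ref{thm:positions}. We call the setting of Theorem~\ref{thm:radii} the {\em radius model} and that of Theorem~\ref{thm:positions} the {\em position model}. Put $\Phi=4/\sigma$ in the first and $\Phi=8dnD/\sigma$ in the second.

\subsection{The reduction}

A {\em history} is a finite sequence of graphs. Average $x(0)$ along them in order, repeating the last one forever, and call the limit $z$; it exists by Lemma~\ref{lem:step}. Each $z_i$ is a convex combination of the initial positions, with coefficients determined by the history. An agent is {\em tied} if its component in the last graph contains a closed-minded agent. In that case $z_i$ is a combination of closed-minded positions only, because a random walk from $i$ reaches one of them almost surely.

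\begin{lemma}\label{lem:anti}
Fix a history and an admissible pair $ij$. In the position model, assume that $i$ is tied. For any $\eta>0$, the probability that $\|z_i-z_j\|$ is within $\eta$ of $r_{ij}$ is at most $\Phi\eta$.
\end{lemma}

\pf
In the radius model, $z$ is not random, and the event confines $r_{ij}^2$ to an interval of length $4\eta$.

In the position model, we may assume that $\eta\leq 1/2$. Write $z_i-z_j=\sum_k a_kx_k(0)$, where $\sum_ka_k=0$ and only closed-minded agents can have $a_k>0$. The perturbed diameter is at most $2D$, so the event is empty unless some $a_k$ is at least $1/(4nD)$. Given all the other positions, it confines $x_k(0)$ to a spherical shell of width $2\eta/a_k$. By convexity, the part of a sphere inside a ball has area at most that of the boundary of the ball. The probability is thus at most $(2\eta/a_k)(d/\sigma)\leq\Phi\eta$.
\pfend

\begin{lemma}\label{lem:time}
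There is an absolute constant $C_1$ such that the following holds in both models. Let $g\geq 1$, $0<\gamma\leq 1$ and $\Lambda=\ln(g\Phi/\gamma)$. The probability that the orbit uses at most $g$ distinct networks and yet $\tau>n^{C_1}g^2\Lambda^3$ is at most $\gamma$.
\end{lemma}

\pf
We first bound the number of switches. Put $\eta=\gamma/(2\Phi n^22^{n^2})$. By~(\ref{gap}), an edge of a graph $G$ has the same length in all minimizers of $Q_G$; call it its {\em rest length}. Apply Lemma~\ref{lem:anti} to the histories consisting of one graph. With probability at least $1-\gamma/2$, the rest length of every edge of every graph differs from its radius by more than $\eta$. (In the position model, an edge with untied endpoints has rest length 0 and radius 1.) Assume that this holds.

Let $\delta=\eta/(2n^2)$, and suppose that $t$ is a switch with $\|\Delta(t)\|$ and $\|\Delta(t+1)\|$ both at most $\delta$. A pair that changes status has length within $2\delta$ of its radius at both times, and it is an edge at one of them. By~(\ref{gap}), its rest length in that network is within $(n^2+2)\delta\leq\eta$ of its radius, a contradiction. By Lemma~\ref{lem:reuse}(b), each network accounts for at most $1+n^4\ln(n/\delta)$ steps longer than $\delta$. An orbit with at most $g$ networks therefore has at most $S$ switches, for an integer $S=O(n^6g\Lambda)$ that is not random.

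We now bound the wait between switches. A {\em phase} is a maximal time interval on which $G_t$ is constant. Suppose that some finite phase lasts more than $W$ steps, and take the first one. Its network, preceded by the earlier phases, forms one of at most $(2^{n^2}W)^S$ histories. Let $z$ be the limit for this history. By Lemma~\ref{lem:reuse}(c), the configurations just before and just after the switch that ends the phase are within $2n^5e^{-W/n^4}$ of $z$. For a pair $ij$ that changes status, $\|z_i-z_j\|$ is then within $4n^5e^{-W/n^4}$ of $r_{ij}$.

In the position model, this pair has a tied endpoint, provided that $4n^5e^{-W/n^4}<1$. Indeed, an untied component is a single point in $z$, so its diameter drops below 1 during the phase. It is therefore a clique. Hence it collapses to a point in the first step of the phase and does not move in the later ones.

By Lemma~\ref{lem:anti}, the probability that such a history and pair exist is at most
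$$(2^{n^2}W)^S\cdot n^2\cdot 4\Phi n^5e^{-W/n^4}.$$
This is below $\gamma/2$ for $W=\lceil n^{C'}S\Lambda\rceil$ with $C'$ a large constant, since $\ln(S\Lambda)=O(\Lambda+\ln n)$. Outside the two exceptional events, $\tau\leq SW\leq n^{C_1}g^2\Lambda^3$.
\pfend

\subsection{Perturbed closed-minded agents}

We prove Theorem~\ref{thm:positions}. If every orbit uses at most $g$ networks, then integrating the tail bound of Lemma~\ref{lem:time} gives
\begin{equation}\label{Etau}
\E\tau\leq n^{O(1)}g^2\ln^3(g\Phi).
\end{equation}
By Warren's theorem~\cite{Warren}, $m$ quadratic polynomials in $p\leq m$ real variables have at most $(8em/p)^p$ strict sign patterns. Shrinking a configuration slightly preserves its network and removes all distances equal to 1. So we can take $g=n^{O(dn)}$, this being trivial if there are fewer than $dn$ pairs. The first claim follows.

For $d=1$, we use a quantitative form of a fact from~\cite{CW}: on the line, a switch forces a large move. Let $t$ be a switch, and suppose that $\delta=\max\{\|\Delta(t)\|,\|\Delta(t+1)\|\}$ is at most $1/4$. Write $x=x(t+1)$ and $\Delta=\Delta(t)$. Set $\omega_{ij}=1$ on the edges gained, $-1$ on the edges lost, and 0 elsewhere, and let $F_i=\sum_j\omega_{ij}(x_j-x_i)$. For mobile $i$, (\ref{dyn}) gives
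$$F_i=|N_i(t+1)|\,\Delta_i(t+1)-\sum_{j\in N_i(t)}\Delta_j,
\qquad\text{so}\qquad |F_i|\leq 2n\delta.$$
Take a connected component of the changed edges and an agent $a$ in it, closed-minded if possible. Let $A>0$ be the sum of $|\Delta_i-\Delta_j|$ over its edges. These edges have length at least $1/2$ and keep their orientation; the gained ones shrink and the lost ones grow. Summing over the component,
$$\frac A2\leq\sum_{ij}\omega_{ij}(x_j-x_i)(\Delta_i-\Delta_j)=\sum_i(\Delta_i-\Delta_a)F_i\leq 2n^2\delta A,$$
because $|\Delta_i-\Delta_a|\leq A$ and the closed-minded terms vanish. Thus $\delta\geq 1/(4n^2)$ at every switch. By Lemma~\ref{lem:reuse}(a), there are at most $8n^6$ switches, and~(\ref{Etau}) completes the proof.
\pfend


\section{{\em HK} Systems with Perturbed Radii}\label{sec:radii}

Our goal here is Theorem~\ref{thm:radii}. We show that a large stress is unlikely to fit the radii, and that an orbit with many networks produces one that does. Playing the rank of a system of constraints against the number of combinatorial patterns is a familiar strategy in smoothed analysis~\cite{ER,ABPW}. In our case the rank comes from the geometry of stresses.

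\subsection{Tight stresses are rare}

A {\em stress} assigns an integer $\omega_{ij}=\omega_{ji}\in[-n^2,n^2]$ to each admissible pair, and 0 to the other pairs. Its {\em edges} are the pairs with $\omega_{ij}\neq 0$, and its {\em size} is their number. It is {\em $\eta$-tight} if the mobile agents can be placed, with the closed-minded ones left where they are, so that
\begin{align}
\Bigl\|\sum_j\omega_{ij}(x_j-x_i)\Bigr\|&\leq\eta
&&\text{for every mobile agent } i,\label{balance}\\
\bigl|\,\|x_i-x_j\|^2-r_{ij}^2\,\bigr|&\leq\eta
&&\text{for every edge } ij \text{ of } \omega.\label{length}
\end{align}

\begin{lemma}\label{lem:stress}
There is an absolute constant $C_2$ such that, in the radius model, a given stress of size $m$ is $\eta$-tight with probability at most
$$\bigl(n^{C_2d}\,\eta/\sigma^2\bigr)^{m/(4d)}.$$
\end{lemma}

\pf
We may assume that the quantity in parentheses is less than 1; in particular $\eta<\sigma^2$. Split the edges into classes, joining two edges whenever they share a mobile endpoint. If $\omega$ is $\eta$-tight, so is its restriction to each class. These events involve disjoint sets of radii, hence are independent, and it suffices to treat a single class.

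Let $V$ be its set of mobile endpoints and $v=|V|\leq 2m$. If the class has a closed-minded endpoint, put the origin there. Otherwise the conditions are translation-invariant, and we require a chosen agent of $V$ to be at the origin. By~(\ref{length}), edges have length at most 2, so every endpoint lies within $2n$ of the origin.

The {\em stress matrix} $\Omega$ is indexed by $V$, with $\Omega_{ii}=\sum_j\omega_{ij}$ (summed over all agents) and $\Omega_{ij}=-\omega_{ij}$ for $i\neq j$. It is a symmetric integer matrix of norm at most $2n^3$. Let $k$ be the dimension of its kernel. We distinguish two cases.

\medskip\noindent
{\em Case 1: $k\leq m/(2d)$.} Here there are few balanced placements. Let $X$ be the set of placements of $V$, normalized as above, that satisfy~(\ref{balance}) and have all edge lengths at most 2. This set is not random. Viewing $x\in X$ as a $v$-by-$d$ matrix, $\Omega x$ is within $\eta\sqrt n$ of a fixed matrix. Expand the columns of $x$ in an orthonormal eigenbasis of $\Omega$. A coefficient with eigenvalue $\lambda\neq 0$ is confined to an interval of length $2\eta\sqrt n/|\lambda|$, and one with eigenvalue 0 to an interval of length $4n^{3/2}$.

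A single nonzero eigenvalue may be tiny. Their product, however, is a nonzero integer, being up to sign a coefficient of the characteristic polynomial. Hence
$$\prod_{\lambda\neq0}\Bigl(1+\frac{2\sqrt n}{|\lambda|}\Bigr)\leq\prod_{\lambda\neq0}\bigl(|\lambda|+2\sqrt n\,\bigr)\leq n^{O(v)},$$
and $X$ is covered by $n^{O(dm)}\eta^{-dk}$ cubes of side $\eta$. For two points of $X$ in the same cube, the squared length of an edge differs by at most $8\eta\sqrt{dn}$. For each cube, (\ref{length}) therefore confines each of the $m$ variables $r_{ij}^2$ to a fixed interval of length $O(\eta\sqrt{dn}\,)$. The probability of tightness is at most
$$n^{O(dm)}\,\eta^{m-dk}\sigma^{-m}\leq\bigl(n^{O(d)}\eta/\sigma^2\bigr)^{m/2}.$$

\medskip\noindent
{\em Case 2: $k>m/(2d)$.} Now there may be many balanced placements, but their squared edge lengths satisfy many linear relations. These come from the identity
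$$\sum_j\omega_{ij}\|x_j-x_i\|^2=\sum_j\omega_{ij}\bigl(\|x_j\|^2-\|x_i\|^2\bigr)-2\Bigl\langle x_i,\sum_j\omega_{ij}(x_j-x_i)\Bigr\rangle.$$
Let $\rho\in\R^m$ list the squared radii of the edges. Let $U$ be the $v$-by-$m$ matrix whose column for the edge $ij$ has the entry $\omega_{ij}$ at each mobile endpoint and 0 elsewhere. For $i\in V$, put $p_i=\|x_i\|^2$, and let $b_i$ be the sum of $\omega_{ij}\|x_j\|^2$ over the closed-minded $j$. The vector $b$ is fixed. Together with~(\ref{balance}) and~(\ref{length}), the identity gives
$$|(U\rho+\Omega p-b)_i|\leq n^3\eta+4n\eta\leq 2n^3\eta .$$
The orthogonal projection $\Pi$ onto $\ker\Omega$ eliminates the placement:
\begin{equation}\label{linear}
\|\Pi U\rho-\Pi b\|\leq 2n^4\eta.
\end{equation}

We claim that the rank $\kappa$ of $\Pi U$ is at least $k/2$. The equation $U^Tf=0$ says that $f_i+f_j=0$ on every edge, with $f=0$ at closed-minded agents. If the class has a closed-minded endpoint, connectivity forces $f=0$, so $\kappa=k$. If it has none, the solutions form a space of dimension at most 1, while the all-ones vector lies in $\ker\Omega$ and is not a solution. Then $\kappa\geq\max\{1,k-1\}$, which proves the claim.

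Choose $v-k$ independent columns of $\Omega$, and $\kappa$ columns of $U$ whose projections are independent. Together they are independent integer vectors, so their Gram determinant is at least 1. The columns from $\Omega$ span the orthogonal complement of $\ker\Omega$ and have length at most $2n^3$. The $\kappa$ projected columns therefore span a parallelepiped of volume at least $(2n^3)^{-v}$. Condition on the other $m-\kappa$ radii. By~(\ref{linear}), the $\kappa$ chosen coordinates of $\rho$ must lie in a set of volume at most $(4n^4\eta)^\kappa(2n^3)^v$. Since $\kappa\geq m/(4d)$, the probability is at most
$$n^{O(m)}(\eta/\sigma)^\kappa\leq\bigl(n^{O(d)}\eta/\sigma^2\bigr)^{m/(4d)}.$$
In both cases the lemma follows for $C_2$ large enough.
\pfend

\subsection{Counting the networks}

The next lemma is deterministic. It tolerates small tight stresses, which is what will give us a tail light enough to bound the expectation.

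\begin{lemma}\label{lem:count}
Let $0<\eta\leq1$ and let $M\geq 1$ be an integer. If no stress of size at least $M$ is $\eta$-tight, then the orbit uses at most $2^{O(M)}n^{O(1)}\eta^{-2}$ distinct networks, wherever the mobile agents start.
\end{lemma}

\pf
Put $\beta=\eta/(6n^3)$ and $\delta=\beta/(2\cdot4^Mn^6)$. Call $t$ {\em quiet} if $\|\Delta(t)\|\leq\delta$. By Lemma~\ref{lem:reuse}(a), all but $n^2/(4\delta^2)$ times are quiet. It suffices to show that, in any interval of quiet times, fewer than $2M$ pairs change status, for then the interval has at most $4^M$ networks.

Suppose otherwise. Let the interval begin at $t_0$, and let $t_1$ be its first time such that at least $2M$ pairs do not have the same status in all of $G_{t_0},\ldots,G_{t_1}$. At most $4^M$ networks occur in $[t_0,t_1)$. By Lemma~\ref{lem:reuse}(b), applied from its first occurrence in the interval, each of them contributes steps of total length at most $2n^6\delta$. Hence $x(t)$ is within $\beta$ of $x=x(t_0)$ for all $t\in[t_0,t_1]$. For such $t$ and mobile $i$,
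$$\Bigl\|\sum_{j\in N_i(t)}(x_j-x_i)\Bigr\|\leq n\delta+2n\beta\leq3n\beta.$$
Let $\omega^t$ be the indicator of $G_t$ minus that of $G_{t_0}$. At the placement $x$, it satisfies~(\ref{balance}) with $6n\beta$ in place of $\eta$. Each of its edges has length within $2\beta$ of its radius, so it satisfies~(\ref{length}), as $8\beta\leq\eta$.

Pick at most $n^2$ of the $\omega^t$ whose edges cover all the pairs that changed status, and add up a uniformly random subset of them. Each of these pairs gets a nonzero value with probability at least $1/2$. Some subset thus yields a stress of size at least $M$. Since $n^2\cdot6n\beta=\eta$, it is $\eta$-tight, a contradiction.
\pfend

We can now prove Theorem~\ref{thm:radii}. For $\zeta\geq1$, set
$$M=24d,\qquad \eta=\sigma^2n^{-(C_2+20)d}/\zeta.$$
There are at most $n^{4m}$ stresses of size $m$. By Lemma~\ref{lem:stress}, the probability that some stress of size at least $M$ is $\eta$-tight is at most
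$$\sum_{m\geq M}n^{4m}\,n^{-5m}\,\zeta^{-m/(4d)}\leq\zeta^{-6}.$$
Outside this event, Lemma~\ref{lem:count} bounds the number of networks by $g=n^{O(d)}\sigma^{-4}\zeta^2$. Apply Lemma~\ref{lem:time} with $\gamma=\zeta^{-6}$, noting that $\Lambda^3\leq n^{O(d)}\zeta/\sigma$. For some $B=n^{O(d)}\sigma^{-9}$ independent of $\zeta$, we obtain
$$\Pr\bigl[\,\tau>B\zeta^5\,\bigr]\leq2\zeta^{-6}.$$
It follows that $\E\tau\leq B\bigl(1+\int_1^\infty2u^{-6/5}\,du\bigr)=11B$.
\pfend


\section{An Exponential Lower Bound}\label{sec:lower}

We turn to Theorem~\ref{thm:lower}. An agent that trades one closed-minded neighbor for another one close by acts as a relay, and its output can be made as weak as we like. We wire such relays into a counter whose levels operate at geometrically decreasing scales, in the spirit of Vattani's construction for $k$-means~\cite{Vattani}. The wiring diagram and the order of its flips are those of Michel and Scott's instance of local max-cut~\cite{MS}. Our task is to realize them by synchronous averaging, where signals are delayed, leak through the network, and feed back on their source.

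\subsection{The relay network}

Let $\ell$ be a large multiple of 8, and then let $\theta=1/N$ for a large integer $N$. Both are constants. Put $\mu=\theta^\ell$. In terms such as $O(\theta)$ and $O(\mu^{40})$, the implied constant depends only on $\ell$.

For $L\geq 1$, the diagram has {\em nodes} $(k,j)$, with {\em level} $0\leq k\leq L$ and $1\leq j\leq8$. Each of its {\em links} $ab$ has a sign $\pi_{ab}$ and a length $\ell_{ab}$:
\begin{itemize}
\item For $j<8$, a link of sign $+$ and length $\ell$ joins $(k,j)$ to its {\em successor} $(k,j+1)$.
\item For $k<L$, {\em call links} join $(k,j)$ to $(k+1,1)$ for $j=2,4,6$, with signs $+,-,+$ and lengths $(9-j)\ell$.
\item For $k<L$, {\em return links} join $(k,j)$ to $(k+1,8)$ for $j=3,5,7$, with signs $+,-,+$ and length $16\ell$. These nodes $(k,j)$ are the {\em waiting nodes}.
\end{itemize}
Every node has at most four links. We write $b^-$ and $b^+$ for the predecessor and successor of $b$, and set $\pi_{bb}=+$ and $\ell_{bb}=0$.

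The {\em double cover} of a graph with signed edges has two copies $p^+,p^-$ of each vertex $p$. A positive edge joins the copies of equal sign and a negative edge those of opposite sign. The following lemma, proved in the Appendix, provides wires that do not leak.

\begin{lemma}\label{lem:wires}
There is a connected signed graph with $O(\ell L)$ vertices, signed adjacency matrix $A$, and a distinct vertex $\hat b$ for each node $b$, such that its double cover is an induced subgraph of the grid ${\mathbb Z}^3$ contained in a box of side $O(\ell L)$, and the numbers
$$h_{ab}(j)=\theta^j\bigl((I+A)^{j-1}\bigr)_{\hat b\hat a}\qquad(j\geq1)$$
have the following properties. They vanish unless $a=b$ or $ab$ is a link. In those two cases, $0\leq\pi_{ab}h_{ab}(j)\leq(6\theta)^j$, and the first nonzero term is $h_{ab}(\ell_{ab}+1)=\pi_{ab}\theta^{\ell_{ab}+1}$.
\end{lemma}

For $a$ equal or linked to $b$, let $H_{ab}=\sum_j|h_{ab}(j)|=(1+O(\theta))\theta^{\ell_{ab}+1}$. We give each node an {\em amplitude}. Put $R_{(k,1)}=(\mu^8/2)^k/100$. For any other nonwaiting node $b$, put $R_b=0.99\,\mu R_{b^-}$. For a waiting node, whose successor has $R_{b^+}=0.99\,\mu R_b$, define $R_b$ by
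\begin{equation}\label{tuning}
H_{b^-b}R_{b^-}=H_{bb}R_b+H_{b^+b}R_{b^+},
\end{equation}
so that $R_b=(1+O(\theta))\mu R_{b^-}$. The {\em weight} of $a$ on $b$ is $w_{ab}=H_{ab}R_a/(\theta R_b)$. Substituting the amplitudes, we find the following values, up to an additive $O(\theta)$:
\begin{itemize}
\item $w_{bb}=1$;
\item $w_{b^-b}=1$ if $b$ is waiting, and $w_{b^-b}=1/0.99$ otherwise;
\item the weight of $(k,j)$ on $(k+1,1)$ is $2\cdot0.99^{j/2}\in(1.9,2)$ for $j=2,4,6$;
\item all other weights are 0.
\end{itemize}
More precisely, the weight of $(k+1,8)$ on the waiting node $(k,j)$ is of order $\mu^{32-j}$, hence larger than $\mu^{30}$.

Each node has a state $s_b(t)=\pm1$. For all $t<0$, node $(0,1)$ is in state $+1$ and all the others are in state $-1$. Let $v(t)$ be the solution, bounded as $t\to-\infty$, of
\begin{equation}\label{relay}
v(t+1)=\theta(I+A)\,v(t)+\theta\sum_aR_a\,s_a(t)\,{\mathbf 1}_{\hat a}.
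\end{equation}
The normalized value $u_b(t)=v_{\hat b}(t)/(\theta R_b)$ depends only on earlier states:
$$u_b(t)=\sum_aw_{ab}\,\bar s_{ab}(t),\qquad
\bar s_{ab}(t)=\frac1{H_{ab}}\sum_{j\geq1}h_{ab}(j)\,s_a(t-j)\in[-1,1].$$
For $t\geq0$, we let $s_b(t)$ be the sign of $u_b(t)-y_b$, for a threshold $y_b$ chosen as follows.

At most five nodes contribute to $u_b$. Fixing their last $J$ states, we see that the values of $u_b$ over all conceivable pasts are covered by $32^J$ intervals of length $C''(6\theta)^J$, where $C''$ depends only on $\ell$ and $\theta$. As $192\,\theta<1$, the total length tends to 0 as $J$ grows. We can therefore choose $y_b\in[0,\mu^{31}]$ so that, at all times,
\begin{equation}\label{margin}
|u_b(t)-y_b|\geq c_0,
\end{equation}
where $c_0>0$ is independent of $b$ and $L$.

\subsection{The order of the flips}

Say that, at time $t$, node $b$ {\em receives} the value $\pi_{ab}\,s_a(t-\ell_{ab}-1)$ from $a$. This value differs from $\bar s_{ab}(t)$ by $O(\theta)$. The weights then give the following rules.
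\begin{enumerate}
\item Node $(0,1)$ never flips. For $k\geq1$, node $(k,1)$ adopts the majority of the three values received on its call links.
\item Any other nonwaiting node adopts the value received from its predecessor.
\item A waiting node $b$ keeps its state unless it is {\em armed}, meaning that it is in some state $-s$ and receives $s$ from its predecessor.
\item Suppose that $b$ is armed and that $b$ and $b^+$ have been in state $-s$ for the last $40\ell$ steps. Then $b$ does not flip while it receives $-s$ on its return link. If it keeps receiving $s$ from both its predecessor and its return link, it eventually flips.
\end{enumerate}
Only the last rule needs an explanation. Let $a$ be the other end of the return link. By~(\ref{tuning}),
$$s\,u_b(t)=-w_{b^-b}\bigl(1-s\,\bar s_{b^-b}(t)\bigr)+w_{ab}\,s\,\bar s_{ab}(t)+O(\mu^{40}).$$
The first term is nonpositive, and it tends to 0 if the predecessor stays in state $s$. The second is $\pm(1-O(\theta))w_{ab}$, according to the value received from $a$. It dominates both the error term and $y_b$.

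Define a {\em run} of level $k$ with value $s$ recursively. Nodes $(k,1),\ldots,(k,8)$ flip from $-s$ to $s$ in this order. If $k<L$, the flips of nodes 2, 4 and 6 are each followed by a complete run of level $k+1$, with values $s$, $-s$ and $s$, before the next node flips.

\begin{lemma}\label{lem:run}
The flips occur one at a time, in the order of a run of level 0 with value $+1$ whose first flip has already taken place.
\end{lemma}

\pf
Assume that the flips so far have followed this order, and that each waiting node flipped only after receiving the last flip of the run it was waiting for. We check that no node flips out of turn and that the next one does flip.

For nodes under rule 2, this is immediate. Consider node $(k+1,1)$. During a run of level $k$ with value $s$, its three signed inputs pass through
$$(-s,s,-s),\quad(s,s,-s),\quad(s,-s,-s),\quad(s,-s,s).$$
Each change reverses the majority, so the node flips exactly when it receives the change, which is before the next change takes place.

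Now let $b$ be a waiting node of level $k$. It becomes armed only when it receives the flip of its predecessor in the current run. Call a {\em wait} the period between the end of a run and the flip of the node waiting for it; every completed wait has lasted more than $16\ell$ steps. If level $k$ has had an earlier run, then at least three waits have elapsed since $b$ and $b^+$ last flipped: one at level $k-1$, and one at each of the other two waiting nodes of level $k$. So rule 4 applies.

Every flip of $(k+1,8)$ before the awaited one has already been received by some waiting node of level $k$. It has also been received by $b$, since the return links have equal lengths. Thus $b$ receives $-s$ on its return link until the awaited flip arrives, and $s$ from then on. By rule 4, it flips in its turn.
\pfend

In particular, node $(L,1)$ flips $3^L$ times before the final flip, that of $b=(0,8)$. At the final flip, $u_b$ changes by more than 1, so $v_{\hat b}$ changes by more than $\theta R_b$, which is bounded below independently of $L$.

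\subsection{Placing the agents}

Scale the double cover of Lemma~\ref{lem:wires} by $0.9$ and put it in the hyperplane of $\R^4$ orthogonal to the basis vector $e_4$. Its vertices are the {\em homes} $P_i$ of the mobile agents. Adjacent homes are at distance $0.9$, and all others are more than $1.27$ apart. The agent $i=p^\pm$ will be at $P_i\pm v_p(t)\,e_1$ at time $t$; this defines its initial position. By~(\ref{relay}), all these displacements are $O(\theta)$.

For each agent $i=\hat b^\pm$, let
$$Z_i=P_i\pm\theta R_by_b\,e_1+\sqrt{1-R_b^2}\;e_4,$$
and place two closed-minded {\em triggers} at $Z_i+R_be_1$ and $Z_i-R_be_1$. Put $\xi=\pm\theta R_b(u_b(t)-y_b)$. For $s=\pm1$, the squared distance from the agent to the trigger $Z_i+sR_be_1$ is $1+\xi(\xi-2sR_b)$. By~(\ref{margin}), $c_0\theta R_b\leq|\xi|\leq R_b$. So exactly one trigger is a neighbor, namely $Z_i\pm s_b(t)R_be_1$, and both squared distances differ from 1 by at least $c_0\theta R_b^2$.

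Next, give each mobile agent $i$ enough closed-minded {\em pins} to make $|N_i|=N$, split as evenly as possible between $P_i+0.9\,e_4$ and $P_i-0.9\,e_4$. Translate these pins by a common vector of length $O(\theta)$, so that $P_i$ is the mass center of $N_i$ when all mobile agents are at home and the trigger, if any, is replaced by $Z_i$. The pins of an agent are always within $0.95$ of it. Its pins and triggers are always more than $1.2$ away from all other mobile agents.

With these choices, the {\em HK} rule~(\ref{dyn}) for the displacements is exactly~(\ref{relay}). By induction on $t$, the agents follow the announced trajectories, and each flip after time 0 is a switch. There are $O(L)$ agents, in a region of diameter $O(L)$. Adding closed-minded agents out of everyone's range, we reach any large $n$ with $L=\Theta(n)$.

At all times, the length of every admissible pair differs from 1 by at least $2^{-O(n)}$. Choose $C$ so that this margin exceeds $3\cdot2^{-Cn}$, and perturb the positions and radii by at most $2^{-Cn}$. Averaging along the same network does not increase the largest distance between corresponding agents. By induction, the perturbed orbit has the same networks as the original one, and its agents stay within $2^{-Cn}$ of theirs. Theorem~\ref{thm:lower} now follows from Lemma~\ref{lem:run}.
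\pfend


\section*{Appendix}

We construct the signed graph of Lemma~\ref{lem:wires} and then verify its properties in two steps.

Replace each node $b$ by four vertices $b_1,\ldots,b_4$, and put $\hat b=b_1$. Fix a 4-by-4 Hadamard matrix whose first column is all ones, and assign distinct rows of it to the links at $b$. For each link $e$ at $b$, with assigned row $\chi$, create a {\em junction} $e_b$. Join each $b_i$ to $e_b$ by a path of length $\ell/4$ whose last edge has sign $\chi_i$. For each link $e=ab$, join $e_a$ to $e_b$ by a path of length $\ell_{ab}-\ell/2$, one edge of which has sign $\pi_{ab}$. All other edges are positive. The graph has $O(\ell L)$ vertices and maximum degree 5.

\paragraph{Fact A.}\
{\em The numbers $h_{ab}(j)$ have the properties stated in Lemma~\ref{lem:wires}.}

\medskip
\pf
The absolute row sums of $I+A$ are at most 6, so $|h_{ab}(j)|\leq(6\theta)^j$. Consider each quadruple $b_1,\ldots,b_4$, and each quadruple of corresponding interior vertices on the four paths to a junction. On each of them, pass to the orthonormal basis formed by the Hadamard rows divided by 2. Consecutive quadruples are coupled by the identity matrix, and this remains so. The junction $e_b$ is now coupled, with weight 2, only to the row assigned to $e$.

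In the new basis, $A$ is therefore a direct sum of adjacency matrices of weighted trees. The four basis vectors of a node lie in different trees. Two distinct nodes meet a common tree only if they are linked, and then they meet exactly one. In that tree their basis vectors are at distance $\ell_{ab}$, and all weights are positive, except possibly for the edge of sign $\pi_{ab}$ that separates them.

The indicator of $\hat b$ is half the sum of the four basis vectors of $b$. Expanding $(I+A)^{j-1}$ as a sum over walks gives the vanishing and the signs. For a link, the shortest walk contributes $\frac14\cdot2\cdot2\cdot\pi_{ab}$, which gives the first nonzero term. For $a=b$, that term is $h_{bb}(1)=\theta$.
\pfend

\paragraph{Fact B.}\
{\em If $\ell$ is a large enough multiple of 8, the double cover is an induced subgraph of ${\mathbb Z}^3$ contained in a box of side $O(\ell L)$.}

\medskip
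\pf
The double cover is a subdivision of a graph of maximum degree 5, whose vertices are the copies of the $b_i$ and of the junctions. Each edge of this graph must become a path of prescribed even length, at least $\ell/4$. Number the vertices level by level, so that the indices of adjacent ones differ by at most an absolute constant. Color the edges with a bounded number of colors $1,2,\ldots$, so that edges of the same color span disjoint intervals of indices.

Put vertex $i$ at $(20i,0,0)$. Relative to this point, lead its edges to distinct vertical rays rising from the points $(a,0,0)$, for $a\in\{0,\pm2,\pm4\}$. The ray for $a=0$ starts at the vertex itself. Those for $a=\pm2$ are reached along the first axis, and those for $a=\pm4$ by way of $(0,\pm2,0)$ and $(\pm4,\pm2,0)$.

An edge of color $c$ climbs its two rays to height $2c$, runs from both in the second coordinate direction for a distance $r\geq2$, and closes with a segment parallel to the first axis. No unintended grid adjacencies arise. For $r=2$, the length of the path is even and bounded by an absolute constant, and it grows by 2 with each increment of $r$. For large $\ell$, every prescribed length can therefore be attained with $r=O(\ell)$.
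\pfend

Facts A and B together prove Lemma~\ref{lem:wires}.

\end{document}
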